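\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\newcommand\FS{F\text{-}\mathrm{Sum}}
\newcommand\il[1]{\langle #1\rangle}

\title{Beyond LapSum -- All Distributions That Give\\ Soft Ranking, Sorting and Permutations in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which distributions the soft ranking, soft sorting and soft permutations of Struski et al.\ (2025) can be computed exactly in linear time from sorted scores. Their LapSum theorem achieves this for the Laplace distribution. For a continuous, positive, piecewise analytic density, we prove that it is possible if and only if the density is piecewise an exponential polynomial. For every other such density, an algorithm with $T$ multiplications and $s$ calls to special functions must satisfy $T+s\log\log n=\Omega(n\log n)$. This holds even when the special functions are arbitrary $C^1$ functions of boundedly many variables, and additions and branching are free. The logistic distribution attains the bound. For all the fast distributions we also compute soft top-k from unsorted scores in deterministic worst-case $O(n)$ time, together with derivatives. One of them raises the smoothness of LapSum from $C^1$ to $C^3$ and still has a closed-form inverse.
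\end{abstract}

\section{Introduction}

A model that ranks, sorts or selects its activations can be trained by gradient methods once these steps are replaced by differentiable ones. \citet{lapsum} obtain all such replacements from one function, the sum $\FS(r,x)=\sum_iF(x-r_i)$ of shifted copies of a cumulative distribution function (CDF) $F$. Their main result, Theorem~4.1 of that paper, concerns the Laplace CDF: for $n$ sorted scores, the sum can be evaluated at $m$ sorted points in $O(n+m)$ time. Combined with a closed-form inverse, this gives the LapSum method, which runs in $O(n\log n)$ time including the initial sort.

Two limitations remain. The first is that the construction makes sense for any positive density, while the theorem covers only one. The Laplace density has a corner, so the resulting operators are not twice differentiable, and it is natural to ask whether a logistic or Gaussian version could be equally fast. The second is that all scores are sorted even when only one threshold is needed. The recent solver of \citet{fastlapsum} avoids the full sort in expectation, under assumptions on the input, but its worst-case bound is still $O(n\log n)$.

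Our goal is to settle both points. The central result replaces the Laplace hypothesis in the LapSum theorem by a necessary and sufficient condition. Sufficiency follows from a known summation technique. Necessity is the main new part, and it requires a superlinear lower bound for algorithms that may freely use $\exp$, $\log$, $F$ and any other differentiable function.

In this paper we
\begin{itemize}
\item prove that a piecewise analytic $F$ admits linear-time evaluation, inversion, soft ranking, soft sorting or soft permutation exactly when it is piecewise an exponential polynomial (Theorem~\ref{th:main}),
\item show that every other such $F$ needs $\Omega(n\log n)$ multiplications or $\Omega(n\log n/\log\log n)$ calls to special functions, even on sorted input, and that the order $n\log n$ is attained (Section~\ref{sec:smooth}),
\item compute $L\le n$ thresholds from unsorted scores in deterministic $O(n\log(L+1))$ time, and hence soft top-k in $O(n)$ time for all scores and all $k$ (Theorem~\ref{th:top}),
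\item give a $C^3$ method with a closed-form inverse, and show that linear time is compatible with every finite order of smoothness of $F$, but not with $C^\infty$ (Section~\ref{sec:ex}).
\end{itemize}
All statements concern exact computation with real numbers.

\section{Related Work}

\textbf{Differentiable ordering} has been approached through optimal transport \citep{cuturi} and projections onto the permutahedron \citep{blondel}, among other ways; \citet{softjax} collect variants with several orders of smoothness. We work throughout with the operators of \citet{lapsum}.

For \textbf{linear-time top-k}, DFTopK \citep{dftopk} gives up the constraint that the weights sum to $k$. Fast LapSum \citep{fastlapsum} keeps the constraint and locates the threshold by sampling. Its expected linear bound needs regularity assumptions and excludes fixed $k$. We use instead the median search over breakpoints known from continuous knapsack problems \citep{brucker}.

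\textbf{Fast sum updating} evaluates kernel sums exactly after sorting, for kernels built from polynomials, exponentials and trigonometric functions \citep{fan,langrene,hofmeyr}. LAPLEX \citep{laplex} develops the Laplace case for trainable layers. Proposition~\ref{pr:scan} is this technique, written in the form we need. These works exhibit fast kernels, and we know of no published proof that there are no others. Approximate methods such as the fast Gauss transform \citep{fgt} solve a different problem and are not subject to our lower bound.

The classical \textbf{algebraic lower bound} of order $n\log n$ is the degree bound of \citet{strassen}, extended through derivatives by \citet{baur}. It concerns rational functions and arithmetic gates. It does not survive the addition of $\exp$ and $\log$, since these compute $x_1^n,\dots,x_n^n$ in $O(n)$ steps for positive inputs. \citet{gv} allow elementary transcendental gates, at the price of a square root in the bound. We borrow from \citet{shoup} the idea of measuring a matrix by the dimension spanned by products of its entries. Their bounds are for linear circuits and weaken as the depth grows. We apply the measure to minors of a Jacobian. The dimension estimate in Proposition~\ref{pr:few} is an instance of B\'ezout's inequality and the Hilbert function bound of \citet{chardin}, and we prove it directly, in the spirit of \citet{schonhage}.

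\section{General soft-order tasks and their cost}

We first recall the operators and then specify what an algorithm may do. All logarithms in complexity bounds are binary, and implied constants may depend on $F$.

\subsection{Function $\FS$}

We call a CDF $F$ \emph{admissible} if its density $f$ is continuous, strictly positive, and real analytic outside a finite set. The points at which $f$ is not analytic are its \emph{knots}. We do not need $f$ to be even. The scale parameter of \citet{lapsum} is set to $\alpha=1$, since other values amount to rescaling the data.

For scores $r=(r_0,\dots,r_{n-1})$ we put
$$
\FS(r,x)=\sum_{i=0}^{n-1}F(x-r_i).
$$
This is an increasing bijection from $\R$ onto $(0,n)$ in the variable $x$. Thus each \emph{level} $k\in(0,n)$ has a unique \emph{threshold} $b=\FS^{-1}(r,k)$. By the implicit function theorem, $b$ is as smooth as $F$, and
\begin{equation}\label{eq:db}
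\frac{\partial b}{\partial r_i}=\frac{f(b-r_i)}{S},\qquad
\frac{\partial b}{\partial k}=\frac1S,\qquad\text{where } S=\sum_if(b-r_i).
\end{equation}

\begin{definition}
An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite linear combination of functions $z^je^{az}\cos\omega z$ and $z^je^{az}\sin\omega z$. A continuous function on $\R$ is \emph{piecewise exponential} if finitely many points cut $\R$ into intervals on each of which it is an exponential polynomial.
\end{definition}

On any interval, $F$ is an exponential polynomial if and only if $f$ is one.

\subsection{Soft rankings, orderings, permutations and top-k}

We consider five tasks. In each, the scores are given in increasing order.
\begin{itemize}
\item \emph{Evaluation.} Given increasing $x_0,\dots,x_{m-1}$, return all $\FS(r,x_j)$.
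\item \emph{Inversion.} Given increasing levels $k_0,\dots,k_{m-1}$, return all $\FS^{-1}(r,k_l)$.
\item \emph{Soft ranking.} Return $\sum_{i\ne j}F(r_j-r_i)$ for $j=0,\dots,n-1$.
\item \emph{Soft sorting.} Return $\FS^{-1}(r,l+\frac12)$ for $l=0,\dots,n-1$.
\item \emph{Soft permutation.} Given $v\in\R^n$, return $Pv$, where $P$ is the doubly stochastic matrix
$$
P=\big[F(b_{l+1}-r_i)-F(b_l-r_i)\big]_{l,i=0..n-1},
$$
with $b_0=-\infty$, $b_n=\infty$, and $b_l=\FS^{-1}(r,l)$ otherwise.
\end{itemize}
In the last three tasks we put $m=n$. \emph{Soft top-k} is the vector $(F(b-r_i))_i$ with $b=\FS^{-1}(r,k)$. It selects the smallest scores, and the largest are selected by negating $r$. It involves only one threshold, and we treat it separately in Section~\ref{sec:top}.

\subsection{Model of computation}

Our upper bounds count every operation of a real RAM with the elementary functions. Where a threshold is needed, we also count as one operation the solution of a scalar equation of fixed size, equation~\eqref{eq:cell} below. For the Laplace distribution this is the quadratic equation solved by LapSum. The lower bound holds in a much more generous model.

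\begin{definition}
A \emph{program} is a finite list of gates. The arguments of a gate are affine combinations, with constant real coefficients, of the inputs and the earlier gates. The outputs are affine combinations of the inputs and all gates. A gate is either
\begin{itemize}
\item a \emph{multiplication}, that is $uv$ or $u/v$, or
\item a \emph{call} $\varphi(u_1,\dots,u_a)$, where $a\ge1$ and $\varphi$ is any $C^1$ function on an open subset of $\R^a$.
\end{itemize}
We write $T$ for the number of multiplications and $s$ for the total number of arguments of all calls. An \emph{algorithm} for a task of a given size is a countable family of programs such that, on every valid input, at least one of them is defined and returns the correct answer.
\end{definition}

The execution paths of a real RAM form such a family, and a path takes time $\Omega(T+s)$. Comparisons, maxima, rounding and indirect addressing only select a path, so they are free here. Additions and multiplications by constants are also free. The functions $\varphi$ may differ from gate to gate and may depend on $n$.

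\section{Theory behind the linear running time}

\subsection{Which distributions are fast}

The following theorem is our main result. The LapSum theorem is the Laplace case of part~(a).

\begin{theorem}\label{th:main}
Let $F$ be admissible, and fix any one of the five tasks.
\begin{itemize}
\item[(a)] If $F$ is piecewise exponential, the task can be solved in $O(n+m)$ time and memory.
\item[(b)] Otherwise there is $c>0$ such that, for $m=n$ and all large $n$, every algorithm for the task contains a program with
\begin{equation}\label{eq:main}
T+4s\log\log n\ \ge\ c\,n\log n.
\end{equation}
For evaluation and inversion, the right side can be replaced by $n\log n-O(n\log\log n)$.
\end{itemize}
In particular, the task can be solved in linear time if and only if $F$ is piecewise exponential.
\end{theorem}

The proof rests on three propositions. The first supplies the algorithm.

\begin{proposition}\label{pr:scan}
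Let $g$ be piecewise exponential, with cut points $\tau_1<\dots<\tau_\kappa$. There is a vector $e=(e_1,\dots,e_d)$ of exponential polynomials with the following property. From any $r,v\in\R^n$ one can compute in $O(n)$ time vectors $\Theta_0,\theta_{i,a}\in\R^d$ such that
\begin{equation}\label{eq:scan}
\sum_iv_i\,g(x-r_i)=\Big\langle\Theta_0+\sum_{(i,a):\ r_i+\tau_a\le x}\theta_{i,a},\ e(x)\Big\rangle\qquad\text{for all }x\in\R.
\end{equation}
If $r$ is sorted, this sum can be evaluated at $m$ sorted points in $O(n+m)$ time.
\end{proposition}

\begin{proof}
Let $g_0,\dots,g_\kappa$ be the pieces of $g$, each extended to $\R$. Then
$$
g(z)=g_0(z)+\sum_{a:\ \tau_a\le z}(g_a-g_{a-1})(z).
$$
All pieces solve a common differential equation with constant coefficients. Let $e$ be a basis of its solution space. This space is invariant under translations, so each solution $\psi$ satisfies $\psi(x-r)=\il{\theta_\psi(r),e(x)}$, where the entries of $\theta_\psi$ are exponential polynomials. Formula~\eqref{eq:scan} follows with $\Theta_0=\sum_iv_i\theta_{g_0}(r_i)$ and $\theta_{i,a}=v_i\theta_{g_a-g_{a-1}}(r_i)$.

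For sorted $r$, the \emph{breakpoints} $r_i+\tau_a$ form $\kappa$ sorted lists. We merge them with the evaluation points and take prefix sums of the vectors $\theta_{i,a}$.
\end{proof}

The other two propositions concern a measure of complexity. Let $M$ be an $N\times N$ matrix of real functions on a set $U$. We denote by $V_q(M,U)$ the real vector space of functions on $U$ spanned by all products of $q$ minors of $M$. The minors may have different sizes, and the empty minor equals $1$. We first show that this space is small for the Jacobian of a cheap program.

\begin{proposition}\label{pr:few}
Consider a program with at most $2n$ inputs, defined on an open set $U$. Let $M$ be an $N\times N$ submatrix of its Jacobian, $N\le n$, with the rows multiplied by arbitrary functions $\sigma_0,\dots,\sigma_{N-1}$ on $U$. Then
$$
\dim V_q(M,U)\le2^T\binom{D+\nu}{\nu},\qquad\text{where } D=q(T+s+n),\quad\nu=3n+2s.
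$$
\end{proposition}

\begin{proof}
Introduce a variable $g_t$ for the value of each multiplication, $t=1,\dots,T$. Introduce further variables, collected in a vector $w$, for the inputs, the values of the calls, the first partial derivatives of each called function at its arguments, and the $\sigma_j$. The vector $w$ has at most $2n+s+s+n=\nu$ entries. Each input $z\in U$ determines a point $(w(z),g(z))$.

\emph{Minors are polynomials over a common denominator.} A gate with value $\gamma$ equal to $uv$, $u/v$ or $\varphi(u_1,\dots,u_a)$ satisfies, respectively,
$$
d\gamma=u\,dv+v\,du,\qquad v\,d\gamma=du-\gamma\,dv,\qquad d\gamma=\sum_h(\partial_h\varphi)\,du_h.
$$
Hence the vector $\Gamma$ of all gate values satisfies $A\,d\Gamma=B\,dz$, where the entries of $A$ and $B$ are affine in $(w,g)$. The matrix $A$ is triangular, has order at most $T+s$, and is invertible on $U$. The outputs are affine in $(\Gamma,z)$ with constant coefficients. Therefore $M=E+CA^{-1}B'$, where $B'$ consists of columns of $B$, and the entries of $C$ and $E$ are constant multiples of the $\sigma_j$. For a set $R$ of rows and a set $K$ of columns with $|R|=|K|$, the Schur complement formula gives
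$$
\det A\cdot\det M_{R,K}=\det\begin{bmatrix}A&-B'_K\\ C_R&E_{R,K}\end{bmatrix}.
$$
The right side is a polynomial in $(w,g)$ of degree at most $T+s+n$. Let $\Pi_D$ be the space of polynomials in $(w,g)$ of degree at most $D$, and let $H$ be the dimension of the space of functions that they define on $U$. Multiplication by $(\det A)^q$ embeds $V_q(M,U)$ in the latter space, so it is enough to bound $H$.

\emph{Counting the polynomials.} Choose $p_1,\dots,p_H\in\Pi_D$ and $z_1,\dots,z_H\in U$ such that the matrix $[p_a(w(z_h),g(z_h))]_{a,h}$ is invertible. Each multiplication gives a relation $Q_t(w,g)=0$ of degree at most two, with $Q_t=g_t-uv$ or $Q_t=g_tv-u$. With $w$ held fixed, the matrix $\partial Q/\partial g$ is triangular and invertible at each chosen point. By the implicit function theorem, for all large $\delta$ the system
\begin{equation}\label{eq:deform}
g_t^2+\delta\,Q_t(w(z_h),g)=0,\qquad t=1,\dots,T,
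\end{equation}
has a solution $g^{h,\delta}$ that tends to $g(z_h)$ as $\delta\to\infty$. So the matrix $[p_a(w(z_h),g^{h,\delta})]_{a,h}$ is invertible for all large $\delta$.

Let $\Lambda\subset\Pi_D$ consist of the polynomials of degree at most one in each $g_t$. Its dimension is at most $2^T\binom{D+\nu}{\nu}$. The linear map
$$
\Lambda\times(\Pi_{D-2})^T\to\Pi_D,\qquad(\rho,\chi_1,\dots,\chi_T)\mapsto\rho+\sum_t\chi_t\,(g_t^2+\delta Q_t),
$$
is onto for $\delta=0$, because every monomial of $\Pi_D$ outside $\Lambda$ is divisible by some $g_t^2$. Its matrix is affine in $\delta$, so it is onto for all but finitely many $\delta$. Fix such a $\delta$, large enough for the previous paragraph. By~\eqref{eq:deform}, each $p_a$ agrees with some $\rho_a\in\Lambda$ at all points $(w(z_h),g^{h,\delta})$. The $\rho_a$ are then linearly independent, and $H\le\dim\Lambda$.
\end{proof}

Next we show that the same space is large for any kernel that is not an exponential polynomial.

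\begin{proposition}\label{pr:many}
Let $g$ be analytic on an open interval $I$ and not an exponential polynomial. Let $X,Y$ be open intervals with $X-Y\subset I$, and let $M(x,u)=[g(x_j-u_i)]_{j,i=0..N-1}$. If $q\ge1$ and $2^{q-1}<N$, then for every nonempty open $W\subset X^N\times Y^N$,
$$
\dim V_q(M,W)\ge\binom{q}{\lfloor q/2\rfloor}^{N-2^{q-1}}.
$$
\end{proposition}

\begin{proof}
A linear relation between analytic functions on $W$ extends to $X^N\times Y^N$. We may therefore take $W=X^N\times Y^N$.

\emph{A convenient basis of columns.} The functions $g(\cdot-u)$ on $X$, for $u\in Y$, span a space of infinite dimension. Indeed, a space of finite dimension is closed under pointwise limits, so by differentiation in $u$ it would contain $g^{(p)}(\cdot-u)$ for every $p$. A linear relation between these derivatives would be a differential equation for $g$ on $X-u$, and hence on $I$.

Fix $u_0,\dots,u_{N-1}$ for which the functions $g(\cdot-u_i)$ are linearly independent. Fixing $u$ cannot increase the dimension of $V_q$. Linearly independent analytic functions have a Wronskian that is nonzero at some point $\xi\in X$ \citep{bocher}. So they have linear combinations $\psi_0,\dots,\psi_{N-1}$ with
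$$
\psi_c(\xi+t)=t^c+O(t^N).
$$
By the Cauchy--Binet formula, every minor of $\Psi=[\psi_c(\xi+t_j)]_{j,c}$ is a combination, with constant coefficients, of minors of $M$ at $x_j=\xi+t_j$. It remains to find many independent products of $q$ minors of $\Psi$.

\emph{Initial exponents.} The \emph{initial exponent} of a nonzero power series in $t_0,\dots,t_{N-1}$ is the lexicographically smallest exponent vector that occurs in it. Initial exponents add under multiplication, and series with distinct initial exponents are linearly independent.

Take the minor of $\Psi$ with rows $j_1<\dots<j_p$ and columns $c_1<\dots<c_p$, and expand it along its first row. The lowest power of $t_{j_1}$ is $c_1$, and its coefficient is the minor on the remaining rows and columns. By induction, the minor is nonzero and has the initial exponent of $t_{j_1}^{c_1}\cdots t_{j_p}^{c_p}$.

\emph{The products.} Put $h=N-2^{q-1}$. For each $j<h$ choose a set $J_j\subset\{0,\dots,q-1\}$ of size $\lfloor q/2\rfloor$. For $a=0,\dots,q-1$ take the minor with rows $R_a=\{j<h:a\in J_j\}$ and columns $R_a+2^a\subset\{0,\dots,N-1\}$. In the initial exponent of the product of these $q$ minors, coordinate $j<h$ equals
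$$
\sum_{a\in J_j}(j+2^a)=\lfloor q/2\rfloor\,j+\sum_{a\in J_j}2^a.
$$
This number determines $J_j$. Thus the $\binom q{\lfloor q/2\rfloor}^h$ choices give linearly independent products.
\end{proof}

Proposition~\ref{pr:many} needs $x$ and $u$ to vary independently. In soft sorting and soft permutation, the role of $x$ is played by thresholds, which are determined by the scores. The following lemma, proved in Appendix~\ref{app:free}, removes this obstacle.

\begin{lemma}\label{le:free}
Let $F$ be admissible and let $I$ be an open interval. Let $b_l(r)$ be the thresholds used in soft sorting, or those used in soft permutation. There are $c'>0$ and open intervals $X,Y$ with $X-Y\subset I$ such that the following holds for all large $n$. There are index sets $\mathcal L,\mathcal A$ of equal size $N\ge c'n$, and a nonempty open set $\Omega$ of increasing sequences, for which
$$
r\mapsto\big((b_l(r))_{l\in\mathcal L},\ (r_i)_{i\in\mathcal A}\big)
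$$
is an open map from $\Omega$ to $X^N\times Y^N$.
\end{lemma}

We can now combine these results.

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Evaluation and soft ranking follow from Proposition~\ref{pr:scan} with $g=F$ and $v_i=1$. For inversion, evaluate $\FS$ at the sorted breakpoints and merge these values with the levels. This finds, for every level $k$, the interval between consecutive breakpoints (or $\pm\infty$) that contains its threshold, and the prefix sum $\Theta$ that~\eqref{eq:scan} assigns to this interval. The threshold is the unique solution in that interval of
\begin{equation}\label{eq:cell}
\il{\Theta,e(x)}=k.
\end{equation}
The root is simple because $f>0$. It is thus given by one of countably many local $C^1$ functions of $(\Theta,k)\in\R^{d+1}$, so this step is also a legitimate call in the model of part~(b). Soft sorting is a case of inversion. Finally, $(Pv)_l=y_{l+1}-y_l$, where
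\begin{equation}\label{eq:y}
y_l=\sum_iv_iF(b_l-r_i),
\end{equation}
and Proposition~\ref{pr:scan} computes all $y_l$.

(b) There is an open interval $I$ without knots on which neither $F$ nor $f$ is an exponential polynomial. For each task we specify open intervals $X,Y$ with $X-Y\subset I$, a nonempty open set $\Omega$ of valid inputs, and an open map $\pi=(x,u):\Omega\to X^N\times Y^N$. They are chosen so that a submatrix of the Jacobian of the task, after its rows are rescaled, equals $M=[g(x_j-u_i)]$ with $g=f$ or $g=F$.
\begin{itemize}
\item \emph{Evaluation.} Take increasing $x\in X^n$ and increasing $u=r\in Y^n$. The derivative of output $j$ in $r_i$ is $-f(x_j-r_i)$. Here $N=n$.
\item \emph{Inversion.} The map $\pi(r,k)=(b,r)$ is a homeomorphism, as $k_l=\FS(r,b_l)$. Let $\Omega$ be the preimage of the pairs of increasing sequences in $X^n\times Y^n$, and use~\eqref{eq:db}. Again $N=n$.
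\item \emph{Soft ranking.} Choose $X,Y$ disjoint. Put $N=\lfloor n/2\rfloor$ scores in $Y$ and the others in $X$, and let $\pi$ record $N$ scores from each group. The derivative of output $j$ in $r_i$, for $i\ne j$, is $-f(r_j-r_i)$.
\item \emph{Soft sorting.} Use Lemma~\ref{le:free} and~\eqref{eq:db}.
\item \emph{Soft permutation.} Additions are free, so we may replace the outputs by their partial sums~\eqref{eq:y}. Then $\partial y_l/\partial v_i=F(b_l-r_i)$. Use Lemma~\ref{le:free}, with $v$ unrestricted.
\end{itemize}

Fix an algorithm. The sets on which its programs are defined and correct cover $\Omega$. By Baire's theorem, one of these sets is dense in a ball contained in $\Omega$. The corresponding program is continuous on its open domain of definition, and the task is continuous too. Hence they agree on a nonempty open set $U\subset\Omega$, and so do their Jacobians.

We apply Proposition~\ref{pr:few} on $U$ and Proposition~\ref{pr:many} on the open set $W=\pi(U)$. Composition with $\pi$ identifies the two spaces $V_q$. Since $\binom q{\lfloor q/2\rfloor}\ge2^q/(q+1)$, we obtain
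$$
(N-2^{q-1})\big(q-\log(q+1)\big)\ \le\ T+\log\binom{D+\nu}\nu\ \le\ T+\nu\log\big(\mathrm e\,(1+D/\nu)\big),
$$
where $\mathrm e$ is Euler's number. Take $q=\lfloor\log N-\log\log N\rfloor$. The left side is then $N\log N-O(N\log\log N)$. We may assume $T\le n\log n$, since otherwise the claim holds. Then
$$
D/\nu\le\log n\cdot\big(\tfrac13\log n+\tfrac12\big),
$$
and $\mathrm e\,(1+D/\nu)\le\log^2n$ for large $n$, because $\mathrm e<3$. Consequently
$$
T+(6n+4s)\log\log n\ \ge\ N\log N-O(N\log\log N).
$$
This proves~(b), since $N=n$ for the first two tasks and $N=\Omega(n)$ for the others. It also gives $T+s=\Omega(n\log n/\log\log n)$, which excludes linear time.
\end{proof}

\subsection{Calculation of the inverse function without sorting}\label{sec:top}

Formula~\eqref{eq:scan} depends only on which breakpoints lie to the left of $x$, and not on their order. When few thresholds are needed, this lets us skip most of the sort.

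\begin{theorem}\label{th:top}
Let $F$ be admissible and piecewise exponential. For arbitrary unsorted $r\in\R^n$, the thresholds of any $1\le L\le n$ levels can be computed deterministically in $O(n\log(L+1))$ time and $O(n)$ memory. In particular, soft top-k takes $O(n)$ time in the worst case.
\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg} in Appendix~\ref{app:code}, with the data of~\eqref{eq:scan} for $g=F$ and $v_i=1$. A recursive step receives an interval $J$, the levels whose thresholds lie in $J$, and the multiset $\mathcal B$ of breakpoints interior to $J$. It also receives $\Theta$, the sum of $\Theta_0$ and the vectors of all breakpoints not exceeding $\inf J$.

If $\mathcal B$ is empty, each threshold is found from~\eqref{eq:cell}. Otherwise we find a median $\mu$ of $\mathcal B$ in $O(|\mathcal B|)$ time \citep{blum}, and compute $\FS(r,\mu)$ from~\eqref{eq:scan} within the same bound. Since $\FS$ is increasing, comparing this value with a level shows on which side of $\mu$ its threshold lies. We recurse on each side that contains a threshold. All copies of $\mu$ are removed, so each side keeps at most half of $\mathcal B$, even in the presence of ties.

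At depth $t$ there are at most $\min(2^t,L)$ steps with a nonempty list of levels, and each has at most $\kappa n/2^t$ breakpoints. The total work on breakpoints is of order
$$
\sum_{t\ge0}\min(2^t,L)\,\frac{\kappa n}{2^t}=O(n\log(L+1)).
$$
Splitting the levels costs $O(L)$ at each of $O(\log(n+1))$ depths, which is within the same bound for $L\le n$. Both lists can be partitioned in place.
\end{proof}

\subsection{Efficient computation of derivatives}

For piecewise exponential $F$, the bounds of Theorem~\ref{th:main}(a) also hold for multiplying the Jacobian by a vector from either side. Each task is composed of thresholds, differences, and sums $y_j=\sum_iv_iF(x_j-r_i)$. The derivative of a threshold is~\eqref{eq:db}, and
$$
dy_j=\sum_iF(x_j-r_i)\,dv_i+\Big(\sum_iv_if(x_j-r_i)\Big)dx_j-\sum_if(x_j-r_i)\,v_i\,dr_i.
$$
Apart from diagonal scalings, we only need products with $[g(x_j-r_i)]$ and its transpose, for $g\in\{F,f\}$. Proposition~\ref{pr:scan} provides them, because $g(z)$ and $g(-z)$ are piecewise exponential.

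For soft top-k we have $dp_i=f(b-r_i)(db-dr_i)$, where $p_i=F(b-r_i)$. As in \citet{lapsum}, the Jacobian is a diagonal matrix plus one of rank one. Both products therefore take $O(n)$ time without sorting.

\section{Examples and results}\label{sec:ex}

We now apply the theory to particular distributions. Table~\ref{tab} collects the outcome.

\begin{table}[ht]
\centering
\caption{Multiplications needed for evaluation with $m=n$ and for soft ranking, on sorted input and with $s=O(n)$. In the first three rows the bound also holds for the total time.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Distribution&Smoothness of $F$&Equation~\eqref{eq:cell}&Multiplications\\
\midrule
Laplace (LapSum)&$C^1$&quadratic&$O(n)$\\
$f_2$&$C^3$&quartic&$O(n)$\\
$f_\ell$, fixed $\ell$&$C^{2\ell-1}$&degree $\le2\ell$&$O(n)$\\
Logistic&analytic&--&$\Theta(n\log n)$\\
Gaussian, Cauchy, Student, Gumbel&analytic&--&$\Omega(n\log n)$\\
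\bottomrule
\end{tabular}
\end{table}

\subsection{Smoother methods with linear running time}

Let $f_\ell$ be the convolution of the Laplace densities with scales $1,\frac12,\dots,\frac1\ell$. It is even and positive, and its Fourier transform is $\prod_{j=1}^\ell j^2/(j^2+\omega^2)$. By partial fractions, $f_\ell$ is a combination of $e^{-|z|},\dots,e^{-\ell|z|}$, so it is piecewise exponential. The transform is $O(|\omega|^{-2\ell})$, so $f_\ell$ is $C^{2\ell-2}$. Its CDF and all the soft-order operators are therefore $C^{2\ell-1}$. After multiplication by $e^{\ell x}$, equation~\eqref{eq:cell} is polynomial in $e^x$, of degree at most $2\ell$.

The case $\ell=1$ is LapSum. For $\ell=2$ we get
$$
f_2(z)=\tfrac23e^{-|z|}-\tfrac13e^{-2|z|},\qquad
F(z)=\begin{cases}\frac23e^{z}-\frac16e^{2z}&\text{for }z\le0,\\[2pt]1-F(-z)&\text{for }z>0.\end{cases}
$$
The equation has degree at most four, so every threshold is the logarithm of an expression in radicals. This method is $C^3$, has a closed form, and meets all the time bounds above. By comparison, LapSum top-k is not $C^2$ even for $n=2$ and $k=1$, where its first coordinate is the Laplace CDF at $(r_1-r_0)/2$.

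\subsection{Infinitely smooth distributions}\label{sec:smooth}

The order of smoothness in the previous examples cannot be made infinite.

\begin{corollary}
Every admissible $F$ of class $C^\infty$ is subject to~\eqref{eq:main} in all five tasks.
\end{corollary}

\begin{proof}
Suppose that $f$ is piecewise exponential. Adjacent pieces have the same Taylor series at their common endpoint, so they coincide. Hence $p(d/dz)f=0$ on $\R$ for a nonzero polynomial $p$. Taking Fourier transforms of tempered distributions gives $p(i\omega)\hat f(\omega)=0$. This is impossible, since $\hat f$ is continuous and $\hat f(0)=1$. So Theorem~\ref{th:main}(b) applies.
\end{proof}

\paragraph{Sharpness}
For the logistic CDF $F(z)=1/(1+e^{-z})$ we have
$$
\FS(r,x)=\frac{e^x\,p'(e^x)}{p(e^x)},\qquad\text{where }p(w)=\prod_i(w+e^{r_i}).
$$
When linear operations are free, the coefficients of a monic polynomial of degree $n$ can be computed from its roots with $O(n\log n)$ multiplications. The same bound holds for evaluating a polynomial of degree at most $n$ at $n$ points \citep[Chapters~2 and~3]{bcs}. Logistic evaluation and soft ranking thus have programs with $s\le2n$ and $T=O(n\log n)$. For these tasks the order $n\log n$ in~\eqref{eq:main} cannot be raised.

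\section{Conclusions}

Among admissible distributions, the linear running time of LapSum holds exactly for the piecewise exponential ones. This class contains methods of every finite order of smoothness, including a closed-form $C^3$ method, and throughout it soft top-k needs no sorting. Outside the class, an algorithm that makes $O(n)$ calls to special functions, as LapSum does, needs $\Omega(n\log n)$ multiplications even after the scores are sorted. With no limit on calls, our bound on the total time is $\Omega(n\log n/\log\log n)$. We do not know whether the factor $\log\log n$ can be removed.

\section*{Impact Statement}

The results are theoretical and may guide the choice of a smoothing distribution in differentiable ordering layers. We report no experiments and make no claim about floating-point accuracy or speed on particular hardware.

\appendix

\section{Pseudocode for thresholds of unsorted scores}\label{app:code}

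We write $\theta_\beta$ for the vector that~\eqref{eq:scan} attaches to a breakpoint $\beta$. The procedure is started with $J=\R$, all breakpoints, $\Theta=\Theta_0$, and the list $\mathcal K$ of requested levels. For soft top-k we take $\mathcal K=\{k\}$ and return $(F(b-r_i))_i$ for the resulting threshold $b$.

\begin{algorithm}[ht]
\caption{$\textsc{Locate}(J,\mathcal B,\Theta,\mathcal K)$}\label{alg}
\begin{algorithmic}[1]
\If{$\mathcal K=\emptyset$} \Return \EndIf
\If{$\mathcal B=\emptyset$}
  \State for each $k\in\mathcal K$, output the solution $b\in J$ of $\il{\Theta,e(b)}=k$
  \State \Return
\EndIf
\State $\mu\gets$ a median of $\mathcal B$
\State $\Theta'\gets\Theta+\sum_{\beta\in\mathcal B,\ \beta\le\mu}\theta_\beta$
\State $y\gets\il{\Theta',e(\mu)}$ \Comment{$y=\FS(r,\mu)$}
\State $\textsc{Locate}\big(J\cap(-\infty,\mu),\ \{\beta\in\mathcal B:\beta<\mu\},\ \Theta,\ \{k\in\mathcal K:k<y\}\big)$
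\State $\textsc{Locate}\big(J\cap[\mu,\infty),\ \{\beta\in\mathcal B:\beta>\mu\},\ \Theta',\ \{k\in\mathcal K:k\ge y\}\big)$
\end{algorithmic}
\end{algorithm}

\section{Independent variation of thresholds and scores}\label{app:free}

\begin{proof}[Proof of Lemma~\ref{le:free}]
We divide the scores into \emph{probes}, from which $\mathcal A$ will be chosen, and \emph{controls}, which serve to move the thresholds. In both tasks, consecutive levels differ by one.

\paragraph{Placing the scores}
Fix $z_0\in I$. Let $\tau$ be a knot, or $\tau=0$ if there are no knots. Choose $0<c_1\le c_2$ such that $c_1\le f\le c_2$ within distance $2$ of $z_0$ and of $\tau$. Choose $0<\eta\le\min(1,1/(40c_2))$ so small that $(z_0-2\eta,z_0+2\eta)\subset I$ and that $(\tau-2\eta,\tau+2\eta)$ contains no knot other than $\tau$. Put $X=(-\eta,\eta)$ and $Y=X-z_0$.

Place $\lfloor n/2\rfloor$ probes in $Y$. Place the other $\lceil n/2\rceil$ scores, the controls, so that they divide $X-\tau$ into equal parts. Their spacing is less than $4\eta/n\le1/(10c_2n)$.

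On $X$ the derivative of $\FS(r,\cdot)$ lies between $c_1n$ and $c_2n$. Hence the set $\mathcal L_0=\{l:b_l\in X\}$ consists of $K\ge2\eta c_1n-1$ consecutive indices, and these thresholds are at least $1/(c_2n)$ apart. We call the $K-1$ intervals $(b_l-\tau,b_{l+1}-\tau)$, with $l,l+1\in\mathcal L_0$, the \emph{gaps}. Each gap contains at least eight controls.

Keep $\mathcal L_0$ fixed. Under a small change of $r$, these thresholds stay in $X$, the probes stay in $Y$, and each gap keeps eight controls. By~\eqref{eq:db} we have $\partial(b_l-r_i)/\partial r_i<0$, so the closed set on which $b_l-r_i$ is a knot has empty interior. After a small change we may thus assume that the scores are distinct and that no $b_l-r_i$ with $l\in\mathcal L_0$ is a knot.

\paragraph{Pinned controls}
Freeze the probes and write $S_l=\sum_if(b_l-r_i)$. Near the present point, the maps
$$
\beta=(b_l)_{l\in\mathcal L_0},\qquad G=(b_l,S_l)_{l\in\mathcal L_0}
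$$
are analytic functions of the controls. After one more small change, both have constant rank near the vector of controls, which we call $\rho^0$. From now on $b_l$, $S_l$ and the gaps refer to $\rho^0$.

By the constant rank theorem, near $\rho^0$ the fibre $Z=\{\rho:G(\rho)=G(\rho^0)\}$ is a manifold of codimension at most $2K$. Call a control \emph{pinned} if its coordinate functional vanishes on the tangent space of $Z$ at $\rho^0$. Coordinate functionals are linearly independent, so at most $2K$ controls are pinned. Each other coordinate $\rho_i$ takes on $Z$ all values near $\rho_i^0$.

\paragraph{Relations between the rows}
Suppose that $\lambda\in\R^{\mathcal L_0}$ is such that the function
$$
h(t)=\sum_{l\in\mathcal L_0}\lambda_lf(b_l-t)
$$
vanishes at every control $\rho_i^0$. By~\eqref{eq:db}, this says that the covector $(\lambda_lS_l)_l$ annihilates the image of $d\beta(\rho^0)$.

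Since $\beta$ has constant rank, it maps a small neighbourhood of $\rho^0$ onto a manifold, and the image of $d\beta(\rho)$ is the tangent space of that manifold at $\beta(\rho)$. This image is therefore the same for all $\rho\in Z$ near $\rho^0$. The numbers $b_l$ and $S_l$ are constant on $Z$, so~\eqref{eq:db} gives $h(\rho_i)=0$ for all these $\rho$ and all controls $i$. Consequently $h$ vanishes in a neighbourhood of every control that is not pinned. We distinguish two cases.

Suppose first that there are no knots. For large $n$ we have $8(K-1)>2K$, so some control is not pinned. As $h$ is analytic on $\R$, it vanishes identically. Taking Fourier transforms and using $\hat f(0)=1$, we get $\sum_l\lambda_le^{i\omega b_l}=0$ for all small $\omega$. The $b_l$ are distinct, so $\lambda=0$. In this case put $\mathcal L_1=\mathcal L_0$.

Suppose now that $\tau$ is a knot. On $X-\tau$, the function $t\mapsto f(b_l-t)$ fails to be analytic exactly at $b_l-\tau$. So $h$ is analytic on each gap, and it vanishes on every gap that contains a control that is not pinned. At most $2K/8$ gaps contain no such control. Let $\mathcal L_1$ be the set of $l\in\mathcal L_0$ for which $b_l-\tau$ lies between two gaps that both contain one. Then $|\mathcal L_1|\ge K/2-2$. For $l\in\mathcal L_1$, the continuous function $h$ vanishes near $b_l-\tau$, where all its terms except the $l$-th are analytic. This forces $\lambda_l=0$.

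\paragraph{Conclusion}
In both cases $\mathcal L_1$ does not depend on $\lambda$. Hence the rows $(f(b_l-\rho_i^0))_i$, for $l\in\mathcal L_1$, are linearly independent. Put $N=\min(|\mathcal L_1|,\lfloor n/2\rfloor)$, so that $N\ge c'n$ for a constant $c'>0$ and all large $n$. Choose $\mathcal L\subset\mathcal L_1$ and a set $\mathcal A$ of probes, both of size $N$.

The Jacobian of $((b_l)_{l\in\mathcal L},(r_i)_{i\in\mathcal A})$ with respect to the controls and the probes in $\mathcal A$ is block triangular, and both diagonal blocks have full row rank. So this map is a submersion, and hence open, on a neighbourhood $\Omega$ of our point. Finally, the thresholds are symmetric in the scores, and the scores are distinct. After relabelling them and shrinking $\Omega$, all sequences in $\Omega$ are increasing and the image lies in $X^N\times Y^N$.
\end{proof}

\end{document}
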